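# How Many Critical Intervals Can a Random Instance Have?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-energy schedule for a variable-speed processor is built from a sequence of critical intervals. Yao, Demers and Shenker reported that their number seems to grow slowly on random instances, and left its analysis open. We determine how far that observation extends. Suppose that $n$ jobs in $[0,1]$ are drawn independently from a common distribution. The work of a job may have any law, but given the work, the pair (arrival time, deadline) has density at most $\phi$. For $16\le\phi\le n$, we construct such distributions, depending on $n$, with $\Omega(\sqrt{\phi n})$ critical intervals in expectation. A distribution that does not depend on $n$ can reach any prescribed rate in $o(\sqrt n)$. We then prove a matching upper bound of $O(\sqrt{\phi n})$ for every such distribution. For dependent jobs we obtain $O(\sqrt{\phi n\log n})$, provided each endpoint has density at most $\phi$ given all other data. The analysis slides the deadline of one job and follows the speed of that job.

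## 1 Introduction

A processor saves energy by running slowly whenever its deadlines allow. Changing speed is not free in practice, so it is natural to ask how often an energy-optimal schedule has to do it.

Yao, Demers and Shenker [10] showed that the optimal schedule is found by repeatedly removing a *critical interval*. The number $K$ of these intervals governs both the length of that computation and the number of speed changes. For $n$ jobs, $K$ can equal $n$. At the end of their paper they report that $K$ appears to grow slowly on random instances, and they propose this for further study. Their on-line heuristics [1,2] and the running time of their algorithm [6] have since been examined closely. We know of no bound on $K$ for general random instances.

Two special cases, both with a common arrival time, have been studied under other names. If all jobs need the same work, the optimal speed is a multiple of the Grenander estimator of the density of the deadlines. It has about $\ln n$ pieces for uniform deadlines [8], and on the order of $n^{1/3}$ pieces for a smooth, strictly decreasing density (see [5]). If the works differ enormously, $K$ is the number of left-to-right maxima of the deadlines, listed by decreasing work. When an adversary's sequence is perturbed by uniform noise of width $d\ge 1/n$, the largest expected number of maxima is $\Theta(\sqrt{n/d}+\log n)$ [4,7].

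In this paper, we allow general arrival times and arbitrary works. As is common in smoothed analysis [3,9], we assume only a bound $\phi$ on a density. Section 2 defines the model, and Section 3 recalls the structure of the optimal schedule. In Section 4, we construct distributions of independent, identically distributed jobs with $\mathbf E K=\Omega(\sqrt{\phi n})$ for $16\le\phi\le n$. We also give fixed distributions that come arbitrarily close to the rate $\sqrt n$. In Section 5, which contains most of the work, we prove that no distribution in the model does better than $O(\sqrt{\phi n})$. Section 6 treats dependent jobs with bounded conditional densities, at the cost of a factor $\sqrt{\log n}$. We end with some open problems.

## 2 The Model

An instance $J$ consists of $n$ jobs. Each job $j$ has

- an *arrival time* $a_j$ and a *deadline* $b_j$, with $0\le a_j<b_j\le1$, and
- an amount of *work* $R_j>0$.

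The work must be done within the *window* $[a_j,b_j]$, on one processor, with preemption allowed. Power is a convex function of speed.

The *intensity* of an interval is the total work of the jobs whose windows it contains, divided by its length. Each *round* of the algorithm of [10] selects an interval of maximum intensity, called a critical interval, and runs its jobs there at a speed equal to that intensity. It then deletes those jobs and cuts the interval out of the time axis.

Let $K$ be the number of rounds. Let $s_J(t)$ be the resulting speed on the original time axis, with $s_J=0$ outside the windows. This function does not depend on how ties are broken.

**Definition.** A distribution of jobs is *$\phi$-smooth* if, conditioned on $R$, the pair $(a,b)$ has a density bounded by $\phi$.

Nothing is assumed about the law of $R$. Necessarily $\phi\ge2$. Until Section 6, the jobs are independent samples from one $\phi$-smooth distribution.

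We ignore finite sets of times throughout. In particular, the *components* of a set such as $\{s_J>v\}$ are disjoint closed intervals. We write $|A|$ for the length of $A$.

## 3 The Structure of the Optimal Schedule

The speeds of successive rounds do not increase, and the window of a job is covered by its own round and earlier ones [10]. So the algorithm yields a feasible schedule in which

$$\text{job } j \text{ is executed only at times } t \text{ with } s_J(t)=\min_{[a_j,b_j]}s_J. \tag{1}$$

We call this minimum the *speed of job $j$*. By Eq. 1, a job executed in a component of $\{s_J>v\}$, or of $\{s_J\ge v\}$, has its whole window in that component.

An *elementary interval* lies between two consecutive endpoints of windows. For a set $G$ of jobs, let $R(G)$ be its total work.

**Definition.** An instance is *generic* if its $2n$ endpoints are distinct, and $R(G)/|E|\ne R(G')/|E'|$ for all nonempty job sets $G,G'$ and all distinct nonempty unions $E,E'$ of elementary intervals.

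Once the works and the order of the endpoints are fixed, each excluded equality is a nontrivial linear equation in the endpoints. Our random instances are therefore generic with probability 1. In a generic instance the rounds have distinct speeds, and each round has a unique maximizer. A small change of one endpoint thus leaves unchanged the jobs and the elementary intervals assigned to each round.

**Definition.** In a generic instance, the *region* of a round with speed $\sigma$ is $E=\{s_J=\sigma\}$. Its *hull* $H$ is the component of $\{s_J\ge\sigma\}$ containing $E$. Its *children* are the components of $\{s_J>\sigma\}$ inside $H$.

A single component contains $E$, because $E$ becomes an interval when the faster regions are cut out. Each child is the hull of an earlier round, so the rounds form a forest. Each hull is the union of the windows it contains. Every speed change occurs at an end of a hull, so the number of speed changes is between $K$ and $2K$.

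## 4 Distributions with Many Critical Intervals

Let $16\le\phi\le n$. Our first example adapts the idea of a perturbed increasing sequence, used for left-to-right maxima in [4,7].

**Example 1.** Let $r:[0,1)\to(0,1]$ be strictly decreasing, and put $c(x)=(3+x)/4$. To generate a job, draw $X$ uniformly from $[0,1)$ and set $R=r(X)$. Then draw $a$ uniformly from $[0,1/4]$ and, independently, $b$ uniformly from $[c(X)-4/\phi,\,c(X)]$. This distribution is $\phi$-smooth, and every window contains $[1/4,1/2]$.

**Lemma 4.1** *If $\ln r$ decreases at rate at least $n^2$ on $[x_0,1)$, then in Example 1*

$$\mathbf E K\ \ge\ \tfrac12\left\lfloor (1-x_0)\sqrt{\phi n}/16\right\rfloor .$$

*Proof.* Let $d=4/\sqrt{\phi n}$, and place $\lfloor(1-x_0)/(4d)\rfloor$ consecutive blocks $[x,x+4d)$ in $[x_0,1)$. Say that a block *succeeds* if some job has $X\in[x+2d,x+3d]$ and $b\ge c(x+d)$. Each job does so with probability at least $d\cdot\phi d/16=1/n$. Hence a block succeeds with probability more than $1/2$.

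Such a job runs for at most one unit of time, so its speed is at least $r(x+3d)$. Its window contains $[c(x),c(x+d)]$. This interval has length $d/4$, and only jobs with $X\ge x$ can run in it. By Eq. 1, the speed of the job is at most $4n\,r(x)/d\le n^2r(x)$.

Since $d\ge4/n$, we have

$$n^2r(x+4d)\le n^2e^{-4n}\,r(x+3d)<r(x+3d).$$

Different successful blocks therefore give different speeds. □

The works in Example 1 cover an exponential range. This is unnecessary if some windows are short.

**Example 2.** Let $R=1$. Divide $[0,1/2]$ into $m=\lceil\sqrt{\phi n/8}\,\rceil$ equal slots. Put density $\phi$ on the windows that fit in a slot, which uses probability $\phi/(8m)\le1$. Spread the remaining probability uniformly over the windows in $[1/2,1]$, where the density is then at most 8.

A job falls in a given slot with probability $\phi/(8m^2)\ge1/(4n)$. So the slot is occupied with probability at least $1-e^{-1/4}>1/5$. Almost surely no window contains a slot boundary, and so each occupied slot contains a hull. Thus $\mathbf EK\ge m/5\ge\sqrt{\phi n}/15$.

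**Theorem 1.**

*(a) For $16\le\phi\le n$, there is a $\phi$-smooth distribution, depending on $n$, with $\mathbf EK\ge\sqrt{\phi n}/64$. One may require either that all windows contain $[1/4,1/2]$, or that all works be equal.*

*(b) For every sequence $\varepsilon_n\to0$, there is a fixed 16-smooth distribution with $\mathbf EK\ge\varepsilon_n\sqrt n$ for all large $n$. Its works are at most 1, and its windows all contain $[1/4,1/2]$.*

*(c) There is a fixed 16-smooth distribution with equal works and $\mathbf EK=\Omega(\sqrt n/\log^2n)$.*

*Proof.* For (a), use Lemma 4.1 with $r(x)=e^{-n^2x}$ and $x_0=0$, or use Example 2.

For (b), we may increase $\varepsilon_n$ so that it decreases strictly to 0 and is at least $n^{-1/2}$. Put $x_n=1-16\varepsilon_n$. In Example 1, take $\phi=16$, and let $\ln r$ decrease at rate $n^2$ on $[x_n,x_{n+1}]$ for all large $n$. Lemma 4.1, applied on $[x_n,1)$, gives $\mathbf EK\ge\frac12\lfloor4\varepsilon_n\sqrt n\rfloor\ge\varepsilon_n\sqrt n$.

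For (c), modify Example 2 to have $\lfloor2^k/(4k^2)\rfloor$ slots of length $2^{-k}$ for every $k\ge8$, each with density 16. These slots fit disjointly in $[0,1/2]$ and have total probability less than 1. When $4^k\le n<4^{k+1}$, each slot of length $2^{-k}$ is occupied with probability at least $1-e^{-8}$. □

## 5 The Matching Upper Bound

We now show that Theorem 1(a) is optimal up to a constant factor. In Section 5.1, we reduce the problem to counting certain jobs, and study the effect of inserting one job into a fixed instance. The counting is done in Section 5.2.

### 5.1 Tight Jobs

Fix a length $\ell\in(0,1]$.

**Definition.** A job $(a,b,R)$ of a generic instance is *tight* if some round, with speed $\sigma$, region $E$ and hull $H$, satisfies the following:

1. $H$ contains $[a,b]$ and ends at $b$;
2. the round has exactly one child $Q$, and $|E|\le\ell\le|Q|$;
3. the part of $E$ to the right of $Q$, called the *tail*, has length at least $|E|/2$.

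The window of a tight job overlaps the tail. So the job has speed $\sigma$ and is executed within $E$. Consequently

$$R/\sigma\ \le\ |E|\ \le\ \ell. \tag{2}$$

Also, $a$ is within distance $\ell$ of $Q$. Each round has at most one tight job.

**Lemma 5.1 (Reduction)** *Let $S$ be the number of windows of length at most $2\ell$ in a generic instance. Let $T$ be the number of tight jobs, and let $T'$ be that number after time is reversed. Then*

$$K\le 3/\ell+3S+T+T'.$$

*Proof.* The hulls of the leaves of the forest are disjoint, and each contains a window. So there are at most $1/\ell+S$ leaves. There are fewer rounds with two or more children than there are leaves. At most $1/\ell$ rounds have $|E|>\ell$.

Every other round has one child $Q$ and has $|E|\le\ell$. At least half of $E$ lies on one side of $Q$, say the right. Take the job whose window lies in $H$ and ends where $H$ ends. This job belongs to the round. If $|Q|<\ell$, its window has length at most $2\ell$, and otherwise it is tight. The left side is symmetric. □

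Now fix a *background* instance $J_0$ with speed function $s_0$, and fix a work $R$. Let $s^I$ be the speed function after a job with window $I$ and work $R$ is added to $J_0$. Let $\sigma(I)=\min_I s^I$ be the speed of the added job.

**Lemma 5.2 (Comparison)** *For all windows $I$ and $I'$:*

*(i) $s^I\ge s_0$ and $\int(s^I-s_0)=R$;*

*(ii) $s^I=s_0$ wherever $s^I>\sigma(I)$;*

*(iii) $\sigma(I')\ge\min_{I'}s^I$.*

*Proof.* Consider any two instances $J,J'$ and any $v\ge0$. Put $A=\{s_J>v\}$ and $A'=\{s_{J'}>v\}$. Call a job *trapped* if its window is contained in $A$ but not in $A'$. We claim that $A\subseteq A'$ whenever $J'$ has at least as much trapped work as $J$.

Let $D=A\setminus A'$. By Eq. 1, every job of $J$ executed in $D$ is trapped, and every trapped job of $J'$ is executed entirely in $D$. Hence

$$\int_D s_J\le\int_D s_{J'}\le v|D|.$$

Since $s_J>v$ on $D$, this forces $|D|=0$ and proves the claim.

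Applying the claim to $J_0$ and the enlarged instance, for every $v$, gives $s^I\ge s_0$. The integral in (i) is the added work.

On the set $U=\{s^I>\sigma(I)\}$, the enlarged schedule executes only jobs of $J_0$ whose windows lie in $U$. So $\int_Us^I\le\int_Us_0$, and (ii) follows from (i).

If (iii) fails, take $v=\sigma(I')$, and let $J,J'$ be the instances with added windows $I,I'$. The added job of $J'$ is trapped, so the claim gives $A\subseteq A'$. But then no job is trapped, a contradiction. □

By (i) and (ii), when the added job is tight, its interval $Q$ is a component of $\{s_0>\sigma\}$. Thus $Q$ comes from a family that depends only on the background.

Next fix the arrival time $a$ as well, and write $\sigma(b)=\sigma([a,b])$. Call the deadline $b$ tight if the added job is tight. The next lemma is a change of variables in the spirit of the Kac–Rice formula.

**Lemma 5.3 (Sweep)** *The function $\sigma(b)$ is non-increasing, and it is one-to-one on tight deadlines. Any measurable set $B$ of tight deadlines satisfies*

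$$|B|=\int_{\sigma(B)}|E|\,\frac{d\sigma}{\sigma}, \tag{3}$$

*where $E$ is the region belonging to the tight deadline of speed $\sigma$.*

*Proof.* For $b<b'$, Lemma 5.2(iii) gives $\sigma(b)\ge\min_{[a,b]}s^{[a,b']}\ge\sigma(b')$.

Near a tight deadline, genericity keeps the jobs and the elementary intervals of the round fixed. Their total work $W$ is constant, while $|E|$ grows at unit rate with $b$. Since $\sigma=W/|E|$, we get $d\sigma/db=-\sigma/|E|<0$. Together with monotonicity, this gives the remaining assertions. □

**Lemma 5.4 (Spacing)** *Let $b<b'$ be tight deadlines with speeds $\sigma,\sigma'$ and children $Q,Q'$, where $a\in Q\cap Q'$. Then $Q\subseteq Q'$. If moreover $b'\ge b+\ell$, then*

$$R\le(\sigma-\sigma')\,(|Q'|-|Q|).$$

*Proof.* We have $\sigma>\sigma'$, and the two components share a point. So $Q\subseteq Q'$.

If $b'\ge b+\ell$, then $Q'$ contains $[a,b]$, because the tail ending at $b'$ has length at most $\ell$. The jobs of $J_0$ with windows in $Q'$ have total work $\int_{Q'}s_0$. Therefore

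$$\int_{Q'}\big(s^{[a,b]}-s_0\big)\ge R.$$

By Lemma 5.2(ii), the integrand vanishes wherever $s^{[a,b]}>\sigma$, and in particular on $Q$. Elsewhere in $Q'$ it is at most $\sigma-\sigma'$. □

For $0<L\le1$, divide the axis into cells $[iL,(i+1)L)$. The *$L$-signature* of an interval is the pair of cells containing its two ends.

**Lemma 5.5 (Signatures)** *The components of the sets $\{s_0>v\}$, taken over all $v>0$, have at most $6/L$ different $L$-signatures.*

*Proof.* At most $2/L$ cells meet $[0,1]$. Any two components are nested or disjoint, so signatures $(i,k)$ and $(i',k')$ with $i<i'<k<k'$ cannot both occur. The signatures with $i<k$ are thus the edges of an outerplanar graph on the cells, and there are at most $4/L$ of them. At most $2/L$ signatures have $i=k$. □

### 5.2 Counting Tight Jobs

Set $\ell=(\phi n)^{-1/2}$. By Eq. 3, the tight deadlines of a job occupy length $O(\ell)$ for each doubling of its speed. Adding up these lengths loses a logarithm (see Section 6). We avoid the loss by showing that, for each job, the contributions decay geometrically away from one range of speeds.

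We first parametrize the works. Let $\rho$ be the law of $R$, and put $m(r)=\int_{(0,r]}r'\,\rho(dr')$. For $0<u<m(\infty)$, define

$$R(u)=\min\{r: m(r)\ge u\}.$$

This function is non-decreasing and carries Lebesgue measure to $r\,\rho(dr)$. Hence $du/R(u)$ is a probability measure, which the function carries to $\rho$. We may therefore generate a job by drawing a *rank* $u$ from $du/R(u)$, giving it work $R(u)$, and then drawing its window. Note that

$$\frac{u}{R(u)}\le\int_0^u\frac{du'}{R(u')}\le1. \tag{4}$$

**Definition.** The *load* of a tight job of rank $u$ is

$$\Lambda=\frac{u\,|Q|}{\ell^2\sigma}.$$

Its *class* is the number $\theta=2^k$, $k\in\mathbb Z$, with $\theta\le\Lambda<2\theta$. We write $\omega=\min(\theta,1/\theta)^{1/8}$.

To interpret the load, consider the jobs of rank at most $u$ that arrive in $Q$. Their expected work falls due at a rate of at most $\phi n u|Q|$, and the load is the ratio of this rate to $\sigma$. By Eq. 2 and 4, we have $u/\sigma\le\ell$, and so

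$$|Q|\ge\theta\ell. \tag{5}$$

Put $\delta=\theta^{-3/4}R/\ell$. We call a tight job of class $\theta$

1. *heavy* if $R>\sigma|E|/8$;
2. *thin* if $|E|\le\omega\ell$, or if $\theta\ge1$ and $a\notin Q$;
3. *light* if $\theta<1$ and it is neither heavy nor thin;
4. *flat* if $\theta\ge1$, it is not thin, and $s_J\ge\sigma-\delta$ throughout $[b,b+\ell]$;
5. *steep* if $\theta\ge1$ and it is neither thin nor flat.

Every tight job is of at least one kind. For the first four kinds we use the other $n-1$ jobs as the background $J_0$. Let $\operatorname{area}(u)$ be the area of the set of pairs $(a,b)$ for which an added job of rank $u$ is of the kind under study. By independence and smoothness, the expected number of jobs of that kind is at most the expectation of

$$\mu=\ell^{-2}\int\operatorname{area}(u)\,\frac{du}{R(u)}. \tag{6}$$

The next four lemmas bound $\mu$ for every background.

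**Lemma 5.6 (Heavy jobs)** *For heavy jobs of all classes together, $\mu\le8/\ell$.*

*Proof.* We have $|E|<8R/\sigma$, and $\sigma\ge R/\ell$ by Eq. 2. For each $u$ and $a$, Eq. 3 bounds the measure of the deadlines by $\int_{R/\ell}^\infty 8R\,\sigma^{-2}d\sigma=8\ell$. □

**Lemma 5.7 (Thin jobs)** *For thin jobs of class $\theta$, $\mu\le4\omega/\ell$.*

*Proof.* Fix $u$. Integrating Eq. 3 over $a$, we write $\operatorname{area}(u)$ as an integral of $|E|\,da\,d\sigma/\sigma$.

Fix $\sigma$ and a component $Q$ of $\{s_0>\sigma\}$ that gives class $\theta$. The arrival time ranges over length at most $|Q|+2\ell\le3|Q|$. So the case $|E|\le\omega\ell$ contributes at most $3\omega\ell|Q|$ to the integral over $a$. The case $\theta\ge1$, $a\notin Q$ contributes at most $2\ell^2$, which is at most $2\omega\ell|Q|$ by Eq. 5.

Let $Q_\sigma(t)$ be the component of $\{s_0>\sigma\}$ containing $t$, or the empty set if there is none. Summing over $Q$ gives

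$$\operatorname{area}(u)\le5\omega\ell\int_0^1\!\!\int_0^\infty \mathbf 1\Big[\theta\le\frac{u|Q_\sigma(t)|}{\ell^2\sigma}<2\theta\Big]\frac{d\sigma}{\sigma}\,dt .$$

For fixed $t$, the length $|Q_\sigma(t)|$ is non-increasing in $\sigma$. The admissible values of $\sigma$ are thus within a factor 2 of each other. Hence $\operatorname{area}(u)\le5\omega\ell\ln2<4\omega\ell$. □

**Lemma 5.8 (Light jobs)** *For light jobs of class $\theta$, $\mu=O(\omega/\ell)$.*

*Proof.* Divide the axis into small cells of length $h=\omega\ell/8$. Let $\bar s_C$ be the average of $s_0$ over a small cell $C$.

The tail of a light job has length $\lambda>4h$, and $R\le\sigma\lambda/4$. The small cells contained in the tail cover at least half of it. By Lemma 5.2(i), the function $\sigma-s_0$ is nonnegative on the tail and has integral at most $R$ there. So one of these cells has $0\le\sigma-\bar s_C\le2R/\lambda$. This implies

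$$\bar s_C\le\sigma\le\min(2\bar s_C,\ \bar s_C+R/h). \tag{7}$$

Label the job with this cell $C$ and the $\ell$-signature of $Q$. The signature confines the tail to an interval of length $2\ell$, which leaves at most $16/\omega$ choices for $C$. By Lemma 5.5, there are at most $96/(\omega\ell)$ labels.

Fix a label. Among the components of length at least $\ell$ with that signature, let $x$ be the least length. The jobs with this label are restricted in three ways:

- The arrival time lies in a fixed interval of length at most $x+4\ell\le5x$.
- For each $u$ and $a$, the deadlines have measure at most $\ell R/(h\bar s_C)=8R/(\omega\bar s_C)$, by Eq. 3 and 7.
- The rank satisfies $u=\Lambda\ell^2\sigma/|Q|\le4\theta\ell^2\bar s_C/x$.

The factor $R$ cancels in Eq. 6. So the label contributes at most

$$\ell^{-2}\cdot5x\cdot\frac{8}{\omega\bar s_C}\cdot\frac{4\theta\ell^2\bar s_C}{x}=\frac{160\,\theta}{\omega}.$$

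Since $\theta=\omega^8$, the sum over all labels is $O(\omega^6/\ell)$. □

**Lemma 5.9 (Flat jobs)** *For flat jobs of class $\theta$, $\mu=O(\omega/\ell)$.*

*Proof.* Let $L=\theta^{1/2}\ell$. By Eq. 5, every relevant $Q$ has length at least $L$. In particular, we may assume $L\le1$. For each $L$-signature $\gamma$ of a component of length at least $L$, choose a shortest such component $Q_\gamma$. Choose also a level $v_\gamma>0$ for which $Q_\gamma$ is a component of $\{s_0>v_\gamma\}$. These choices do not depend on the added job.

Fix $u$ and $a$. Let $B$ be the set of flat deadlines of class $\theta$, and suppose it is nonempty. All the corresponding intervals $Q$ contain $a$. As $b$ increases through $B$, the interval $Q$ grows and $\sigma$ falls, while the load changes by less than a factor 2. So all the speeds lie in $[v,2v]$, where $v=\inf_B\sigma\ge R/\ell$.

Let $b,b'\in B$ with $b\le b'\le b+\ell$. Flatness and Lemma 5.2(iii) give $\sigma(b')\ge\sigma(b)-\delta$. By Eq. 3, $B$ therefore has measure at most $\ell\delta/v$ in any interval of length $\ell$. Choose a maximal sequence $b_1<\dots<b_N$ in $B$ with gaps at least $\ell$. Then $B$ is covered by $2N$ intervals of length $\ell$, so

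$$|B|\le2N\theta^{-3/4}R/v. \tag{8}$$

Let $\sigma_i$ and $Q_i$ belong to $b_i$. If $Q_i$ and $Q_{i+1}$ have the same $L$-signature, their lengths differ by at most $2L$. Lemma 5.4 then gives $\sigma_i-\sigma_{i+1}\ge R/(2L)$. This happens for at most $2Lv/R$ indices $i$.

Since the $Q_i$ are nested, a signature cannot recur once it has changed. Let $\Gamma$ be the set of their signatures, excluding those of $Q_1$ and $Q_N$. Then

$$N\le2Lv/R+2+|\Gamma|. \tag{9}$$

We claim that $v\le v_\gamma\le2v$ for every $\gamma\in\Gamma$. Say $Q_i$ has signature $\gamma$. The ends of $Q_1$ lie in different cells, and a cell boundary separating them belongs to each of $Q_1$, $Q_i$, $Q_N$ and $Q_\gamma$. If $v_\gamma\ge\sigma_1$, then $Q_\gamma\subseteq Q_1\subseteq Q_i$. If $v_\gamma\le\sigma_N$, then $Q_i\subseteq Q_N\subseteq Q_\gamma$. These cases would give $Q_1$ or $Q_N$ the signature $\gamma$. So $\sigma_N<v_\gamma<\sigma_1$, which proves the claim.

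Combining the claim with Eq. 8 and 9, and using $R/v\le\ell$, we obtain

$$|B|\le8\theta^{-1/4}\ell+\sum_{\gamma\in\Gamma}4\theta^{-3/4}R/v_\gamma .$$

Now integrate over $a$ and $u$. The first term contributes at most $8\theta^{-1/4}/\ell$ to $\mu$.

For the second term, fix $\gamma$ and put $x=|Q_\gamma|$. If $\gamma\in\Gamma$, then $a$ lies in a fixed interval of length at most $x+2L\le3x$. Moreover,

$$u<2\theta\ell^2\sigma_i/|Q_i|\le4\theta\ell^2v_\gamma/x .$$

So $\gamma$ contributes at most

$$\ell^{-2}\cdot3x\cdot\frac{4\theta^{-3/4}}{v_\gamma}\cdot\frac{4\theta\ell^2v_\gamma}{x}=48\,\theta^{1/4}.$$

By Lemma 5.5, there are at most $6\theta^{-1/2}/\ell$ signatures. Hence $\mu=O(\theta^{-1/4}/\ell)=O(\omega^2/\ell)$. □

The last kind is counted without any use of probability.

**Lemma 5.10 (Steep jobs)** *Every generic outcome has at most $48\omega/\ell$ steep jobs of class $\theta$.*

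*Proof.* Give each such job $j$ its data $u_j,\sigma_j,Q_j,H_j$. The number of these jobs is

$$\int_0^1\sum_{j:\,t\in Q_j}\frac1{|Q_j|}\,dt,$$

so it suffices to bound the integrand.

Fix $t$, and order the jobs with $t\in Q_j$ by decreasing speed. If $j'$ follows $j$, then $H_j\subseteq Q_{j'}$. The tails therefore appear from left to right. Each has length more than $\omega\ell/2$, since the jobs are not thin.

For each $y=2^k$, $k\in\mathbb Z$, consider the subsequence with $y\le u_j<2y$. Suppose it is nonempty, and let $v$ be its least speed. Along it, $|Q_j|/\sigma_j=\Lambda_j\ell^2/u_j$ varies by less than a factor 4. Since $|Q_j|$ increases, all its speeds lie in $[v,4v]$.

Let $M=\lceil2/\omega\rceil\le3/\omega$ and $\delta_y=\theta^{-3/4}R(y)/\ell$. By Eq. 2, $\delta_y\le v$. If $j'$ comes $M$ places after $j$ in the subsequence, then $H_{j'}$ contains $[b_j,b_j+\ell]$. As $j$ is steep and $R_j\ge R(y)$, it follows that $\sigma_{j'}<\sigma_j-\delta_y$. The subsequence thus has at most

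$$M(3v/\delta_y+1)\le4Mv/\delta_y$$

members. Each has $1/|Q_j|\le2y/(\theta\ell^2v)$. So the subsequence contributes at most

$$\frac{8M\theta^{-1/4}}{\ell}\cdot\frac{y}{R(y)}\ \le\ \frac{24\,\omega}{\ell}\cdot\frac{y}{R(y)} .$$

Finally, $y/R(y)\le2\int_{y/2}^{y}du/R(u)$, and these integrals sum to at most 1. □

We can now assemble the main result.

**Theorem 2.** *There is an absolute constant $C$ such that $n$ independent jobs from any one $\phi$-smooth distribution satisfy*

$$\mathbf EK\le C\sqrt{\phi n}.$$

*For $16\le\phi\le n$, the supremum of $\mathbf EK$ over all $\phi$-smooth distributions is therefore $\Theta(\sqrt{\phi n})$. The same holds for the expected number of speed changes.*

*Proof.* The sum of $\omega$ over all classes is $\sum_{k\in\mathbb Z}2^{-|k|/8}<\infty$. Lemmas 5.6–5.10 thus give $\mathbf ET=O(1/\ell)$. Reversing time preserves smoothness, so $\mathbf ET'=O(1/\ell)$ as well. Also, $\mathbf ES\le2\phi n\ell=2/\ell$. The upper bound now follows from Lemma 5.1, and the lower bound is Theorem 1(a). □

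## 6 Dependent Jobs

Lemmas 5.8 and 5.9 use one background for all ranks, which is why the jobs had to be independent and identically distributed. Lemma 5.3 alone gives a slightly weaker bound with neither assumption. It covers, for example, an adversary who chooses all works and windows, after which each endpoint is independently perturbed. The noise must have density at most $\phi$ and keep the windows valid.

**Theorem 3.** *Let $n$ jobs in $[0,1]$ have any joint distribution in which each arrival time and each deadline, conditioned on all works and all other endpoints, has density at most $\phi$. Then*

$$\mathbf EK\le5\sqrt{\phi n(\ln n+5)}.$$

*Proof.* The instance is again generic with probability 1, and $\mathbf ES\le2\phi n\ell$ for any $\ell$. Fix a job, and condition on everything except its deadline. By Eq. 2 and 3, the tight deadlines with $R/\sigma\ge\ell/n$ have measure at most $\ell\ln n$.

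Consider a tight deadline $b$ with $R/\sigma<\ell/n$. The elementary interval ending at $b$ lies in $E$. No other job of the round can run in it, so its length is at most $R/\sigma$. Thus $b$ lies less than $\ell/n$ after another endpoint. Such deadlines have measure at most $2\ell$.

Hence $\mathbf ET\le\phi n\ell(\ln n+2)$, and the same holds for $T'$. Lemma 5.1 gives

$$\mathbf EK\le3/\ell+2\phi n\ell(\ln n+5).$$

Choose $\ell$ to make the two terms equal. □

Example 1 satisfies the hypothesis of Theorem 3. So for $16\le\phi\le n$, this bound is optimal within a factor $O(\sqrt{\log n})$.

## 7 Conclusion

For independent, identically distributed jobs whose windows have bounded density given their work, the expected number of critical intervals is $O(\sqrt n)$, whatever the law of the works. This confirms the slow growth observed in [10] for a broad class of inputs. Our examples show that no bound of smaller order holds for the class, even if the distribution is fixed before $n$.

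Some gaps remain. We do not know whether a single smooth distribution can have $\mathbf EK=\Omega(\sqrt n)$; Theorem 1(b) reaches every smaller rate, but not this one. We have not removed the logarithm from Theorem 3, although we expect that it can be removed. We have made no attempt to optimize the constant in Theorem 2.

Finally, our examples use either very unequal works or very short windows. For independent jobs from one $\phi$-smooth distribution, with $\phi$ fixed, equal works, and window lengths bounded below by a constant, we conjecture that the largest expected number of critical intervals has order $n^{1/3}$.
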